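\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\nt}{\lfloor nt\rfloor}
\newcommand{\ns}{\lfloor ns\rfloor}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{o_{\PR}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
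\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bXi}{\mathbf{\Xi}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Functional Limit Theorem\\ for Sequential Spiked Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bS_{n,t}$ be the sample covariance matrix formed from the first $\nt$ of $n$ observations in a spiked covariance model whose dimension is proportional to $n$. D\"ornemann and Paul showed that the supercritical spiked eigenvalues of $\bS_{n,t}$, centered and scaled, converge jointly as processes in $t$. We give a short proof of this theorem in its full generality: finite fourth moments, dependent signal coordinates, arbitrary multiplicities, and spikes on both sides of the bulk. We expand the resolvent of the noise Gram matrix over variables instead of observations, so that time enters only through a projection. One identity then gives both the centering and the covariance between different times. Tightness follows from a Lipschitz bound in the Frobenius norm, and the eigenvalues are located by Sylvester's law of inertia. The only results taken from random matrix theory are the Mar\v cenko--Pastur and Bai--Yin theorems. The covariance kernel comes out in closed form. For a Gaussian signal, it is that of a matrix Brownian motion started at the time of the phase transition.
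\end{abstract}

\noindent MSC2020 subject classifications: Primary 60F17, 60B20; secondary 15A18, 62H25.

\section{Introduction}

The spiked covariance model \cite{johnstone} is a standard setting for principal component analysis in high dimensions. Its population covariance matrix differs from the identity in a fixed number of directions. A population eigenvalue that is far enough from $1$ produces a sample eigenvalue outside the bulk of the spectrum, and this outlier fluctuates on the scale $n^{-1/2}$. To detect a change in the strength of the signal, one can follow the outliers while the observations accumulate. Calibrating such a procedure requires their limit as processes indexed by the observed fraction of the sample. This limit was found by D\"ornemann and Paul \cite[Theorem 3.1]{DP}, and the purpose of this paper is to give a simpler proof of their theorem.

\subsection{Related literature on spiked and sequential models}

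The phase transition and the locations of the outliers were determined in \cite{BBP,BaikSilverstein}. At a fixed time, their fluctuations were obtained by Paul \cite{Paul} for Gaussian data, by Bai and Yao \cite{BaiYao} under a fourth moment condition, and by Wang, Su and Yao \cite{WSY} jointly for several spikes. These works reduce the problem to a small matrix of quadratic forms in the signal, with coefficients given by a resolvent of the noise. We use this reduction too, written in terms of the Gram matrix as in the exposition of Johnstone and Yang \cite{JY}. For sequential samples, linear spectral statistics were studied in \cite{DD} and, for Fisher matrices, in \cite{BCLQ}. Products of resolvents of overlapping samples also occur in the study of eigenvector overlaps \cite{AA,RTB}.

The only proof of the functional theorem for spiked eigenvalues that we know is the one in \cite{DP}. Its authors identify two main difficulties: the traces of products of resolvents at different times, and the moment bounds needed for tightness. Both are handled there by repeatedly removing observations from the sample. The first takes a chain of trace lemmas and a resolvent decomposition from \cite{DD}, and the second takes a term-by-term analysis of multiple sums.

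Several of our tools are borrowed. Rank-one resolvent expansions go back to \cite{MP,SilversteinBai}. The decoupling in \eqref{eq_decouple} is the simplest case of fluctuation averaging; see \cite{EKYY}. Evaluating the small matrix at distance $x/\sqrt n$ from the outlier location is done in \cite{BGM}, and outliers are counted through the eigenvalues of such a matrix in \cite{KY}. Our count uses the inertia formula of Haynsworth \cite{Haynsworth}. The martingale proof of the central limit theorem for quadratic forms in Appendix \ref{sec_clt} follows the method of Baik and Silverstein in the appendix of \cite{CDF}.

\subsection{An overview of our proof}

The simplification comes from three changes.

\begin{enumerate}
\item \textit{Expanding over variables.}\\
The noise Gram matrices at different times are corners of one matrix, which is a sum of $p$ independent rank-one terms, one for each noise variable. All times share these terms. Expanding over them gives a single identity, \eqref{eq_master}, which holds for a general test matrix. A diagonal test matrix gives the centering. Testing against the resolvent at an earlier time gives a scalar linear equation for the two-time trace. This replaces Lemmas 6.2--6.5 of \cite{DP} and the results of \cite{DD} on which they rely.

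\item \textit{Tightness without a resolvent expansion.}\\
Adding $d$ observations adds $d$ rows and columns to the Gram matrix. The resolvent therefore moves by $O(\sqrt d)$ in the Frobenius norm, and this is the bound that Kolmogorov's criterion requires.

\item \textit{Locating the eigenvalues by monotonicity.}\\
An inertia count decides whether the $j$th eigenvalue exceeds a given deterministic level, so no resolvent is evaluated at a random point. Since the eigenvalues increase with $t$, it is enough to do this at about $n^{2/3}$ times, where second moments and a union bound suffice. We need no truncation, no almost sure representation, and no prior result on the limits of the outliers.
\end{enumerate}

\subsection*{Organization}

Section \ref{sec_model} describes the model. Section \ref{sec_main} states the theorem and matches it with the formulation in \cite{DP}. The proof is in Section \ref{sec_proof}. It uses three lemmas on the noise resolvent, which are stated in Section \ref{sec_aux} and proved in Appendix \ref{sec_aux_proofs}. Appendix \ref{sec_clt} proves the classical facts on quadratic forms that we need.

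\section{The spiked covariance model}\label{sec_model}

Let $\xi\in\R^M$ be a centered random vector with finite fourth moments and covariance matrix $\bSigma$. Let $\eta\in\R^p$ be independent of $\xi$, with i.i.d.\ coordinates of mean $0$, variance $1$ and finite fourth moment. The laws of $\xi$ and $\eta(1)$ are fixed, and $y_n=p/n\to y\in(0,\infty)$. For independent copies $\bx_i=(\xi_i^\top,\eta_i^\top)^\top$ of $(\xi^\top,\eta^\top)^\top$, put
\[
\bS_{n,t}=\frac1n\sum_{i=1}^{\nt}\bx_i\bx_i^\top,\qquad
\bS_{2,t}=\frac1n\sum_{i=1}^{\nt}\eta_i\eta_i^\top,\qquad t\in[0,1].
\]

Denote the distinct eigenvalues of $\bSigma$ by $\alpha_1>\dots>\alpha_K>0$ and their multiplicities by $n_1,\dots,n_K$. The columns of $\bU_k\in\R^{M\times n_k}$ form an orthonormal basis of the $k$th eigenspace. Put $N_k=n_1+\dots+n_{k-1}$ and $J_k=\{N_k+1,\dots,N_k+n_k\}$. We write $\lambda_j(\cdot)$ for the $j$th largest eigenvalue. The sample eigenvalues attached to $\alpha_k$ are
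\[
\lambda_{n,j,t}=\begin{cases}\lambda_j(\bS_{n,t})&\text{if }\alpha_k>1,\\ \lambda_{p+j}(\bS_{n,t})&\text{if }\alpha_k<1,\end{cases}\qquad j\in J_k .
\]
Finally, define
\[
\phi_t(a)=ta+\frac{ya}{a-1},\qquad \phi_{n,t}(a)=ta+\frac{y_na}{a-1},\qquad
c_{k,k'}=\frac{y}{(\alpha_k-1)(\alpha_{k'}-1)} .
\]
Then $\phi_t'(\alpha_k)=t-c_{k,k}$. The spike $\alpha_k$ is supercritical at time $t$, meaning that $|\alpha_k-1|>\sqrt{y/t}$, exactly when $t>c_{k,k}$. If two spikes are supercritical at time $t$, then $|c_{k,k'}|<t$.

\section{Main result on the process of eigenvalues}\label{sec_main}

The limit depends on the law of $\xi$ through
\[
\Gamma_{ijml}=\Sigma_{im}\Sigma_{jl}+\Sigma_{il}\Sigma_{jm},\qquad
\Delta_{ijml}=\E[\xi(i)\xi(j)\xi(m)\xi(l)]-\Sigma_{ij}\Sigma_{ml}-\Gamma_{ijml},
\]
the latter being the fourth cumulants. Weak convergence in the sense of \cite{vdVW} is denoted by $\rightsquigarrow$.

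\begin{theorem}[D\"ornemann and Paul]\label{thm_main}
Let $t_0\in(0,1)$, and let $\cK\subset\{1,\dots,K\}$ satisfy $|\alpha_k-1|>\sqrt{y/t_0}$ for all $k\in\cK$. Then
\[
\Big\{\sqrt n\big(\lambda_{n,j,t}-\phi_{n,t}(\alpha_k)\big)\Big\}_{k\in\cK,\,j\in J_k,\,t\in[t_0,1]}
\rightsquigarrow
\Big\{(t-c_{k,k})\,\lambda_{j-N_k}\big(\bU_k^\top\bZ_{k,t}\bU_k\big)\Big\}_{k\in\cK,\,j\in J_k,\,t\in[t_0,1]}
\]
in $(\ell^\infty([t_0,1]))^{\sum_{k\in\cK}n_k}$. Here $(\bZ_{k,t})$ is a centered Gaussian process of symmetric $M\times M$ matrices with continuous paths and
\begin{equation}\label{eq_kernel}
\cov\big((\bZ_{k',s})_{ij},(\bZ_{k,t})_{ml}\big)=\frac{\Delta_{ijml}}{s\vee t}+\frac{\Gamma_{ijml}}{s\vee t-c_{k,k'}} .
\end{equation}
If $y_n-y=o(n^{-1/2})$, the centering may be replaced by $\lambda_{k,t}=\phi_t(\alpha_k)$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item \textit{The notation of \cite{DP}.} The Gaussian matrix used there is $\bR_t(\lambda_{k,t})=(\lambda_{k,t}/\alpha_k)\bZ_{k,t}$. Put $u=y/(s(\alpha_{k'}-1))$ and $v=y/(t(\alpha_k-1))$. Since $\lambda_{k,t}/\alpha_k=t(1+v)$, the kernel \eqref{eq_kernel} becomes
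\begin{equation}\label{eq_kernel_DP}
\omega\big(\E[\xi(i)\xi(j)\xi(m)\xi(l)]-\Sigma_{ij}\Sigma_{ml}\big)+(\theta-\omega)\Gamma_{ijml},
\end{equation}
where
\[
\omega=(s\wedge t)(1+u)(1+v),\qquad \theta=\omega\,\frac{s\vee t}{s\vee t-c_{k,k'}} .
\]
These are the constants $\omega$ and $\theta$ of \cite[Theorem 3.1]{DP}. Indeed, by \eqref{eq_MP_value} below and \cite[(3.2)]{DP}, the Stieltjes transforms in that theorem satisfy
\begin{equation}\label{eq_values}
\underline m_t(\phi_t(a))=-\frac1{ta},\qquad m_t(\phi_t(a))=-\frac1{t(a-1)+y}.
\end{equation}
The auxiliary constants defined there thus satisfy
\begin{gather*}
\tau=(s\wedge t)(1+u+v),\qquad \psi=(s\wedge t)uv,\qquad \zeta=(1+u)(1+v),\\
y^2m_sm_t\,\zeta=uv,\qquad \kappa\zeta=\frac{c_{k,k'}}{s\vee t-c_{k,k'}},
\end{gather*}
so that $\tau+\psi=\omega$ and $\tau+(s\wedge t)\zeta(y^2m_sm_t+\kappa\zeta)=\theta$. Moreover, the function $m_{3,t}(\lambda)=\frac{d}{d\lambda}(\lambda m_t(\lambda))$ of \cite{DP} satisfies $ym_{3,t}(\lambda_{k,t})=c_{k,k}/(t-c_{k,k})$, which gives
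\begin{equation}\label{eq_scale_DP}
\frac{\bR_t(\lambda_{k,t})}{1+ym_{3,t}(\lambda_{k,t})\alpha_k}=(t-c_{k,k})\bZ_{k,t}.
\end{equation}

\item \textit{Corrections to the printed statement.} Theorem \ref{thm_main} is therefore \cite[Theorem 3.1]{DP}, without the restriction $y<1$ and with three slips corrected. First, the summand $1$ in the denominator of \eqref{eq_scale_DP} is missing there, although it is present in Theorems 4.1 and 5.1 of that paper. Second, the kernel is printed with Kronecker deltas in place of the entries of $\bSigma$ in $\Gamma$, and is attached to the matrix after rotation into the eigenbasis of $\bSigma$. The form \eqref{eq_kernel_DP}, taken before rotation, is what Theorem A.1 of that paper gives. Third, centering at $\lambda_{k,t}$ requires $y_n-y=o(n^{-1/2})$, which is assumed there only in Section 4. These corrections are already necessary at $t=1$; see \cite[Theorem 1 and Section 1]{JY}. We also note that the closed forms in \cite[Lemma 6.1]{DP} agree with \eqref{eq_values} at $t=1$, but not in general.

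\item \textit{Brownian form of the limit.} Suppose that $\Delta=0$, as is the case for Gaussian $\xi$. By \eqref{eq_kernel}, the processes $(t-c_{k,k})\bU_k^\top\bZ_{k,t}\bU_k$, $k\in\cK$, are then independent, with kernels
\[
\alpha_k^2\,(s\wedge t-c_{k,k})(\delta_{im}\delta_{jl}+\delta_{il}\delta_{jm}).
\]
So each has the law, on $[t_0,1]$, of a symmetric matrix Brownian motion started from zero at the transition time $c_{k,k}$. For general $\xi$ and a simple spike, the limit in Theorem \ref{thm_main} is Gaussian with kernel
\[
2\alpha_k^2(s\wedge t-c_{k,k})+\big(\E(\bU_k^\top\xi)^4-3\alpha_k^2\big)\frac{(s-c_{k,k})(t-c_{k,k})}{s\vee t}.
\]
\end{enumerate}
\end{remark}

\section{Proof of the Main Theorem}\label{sec_proof}

\subsection{Outline and preparations for the proof of Theorem \ref{thm_main}}\label{sec_outline}

We first construct a bounded version $\bG_t$ of the noise resolvent and a process of quadratic forms built from it. Section \ref{sec_reduction} shows that the eigenvalues are uniformly close to a Lipschitz function of this process, and Section \ref{sec_Z} proves that the process converges.

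We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. All times lie in $[t_0,1]$, and $n$ is large. Constants hidden in $\lesssim$ do not depend on $n$, on the times, or on the indices of observations and variables.

Let $\bP_t$ be the projection of $\R^n$ onto the first $\nt$ coordinates, and put
\[
\br_\mu=\frac1{\sqrt n}\big(\eta_1(\mu),\dots,\eta_n(\mu)\big)^\top,\qquad
\bW=\sum_{\mu=1}^p\br_\mu\br_\mu^\top,\qquad
\bXi=\frac1{\sqrt n}(\xi_1,\dots,\xi_n)^\top\in\R^{n\times M}.
\]
The nonzero eigenvalues of $\bS_{2,t}$ are those of $\bP_t\bW\bP_t$, and the nonzero eigenvalues of $\bS_{n,t}$ are those of $\bP_t(\bW+\bXi\bXi^\top)\bP_t$. Let $I_t=[(\sqrt t-\sqrt y)_+^2,(\sqrt t+\sqrt y)^2]$. We use two classical results, each for a fixed $t$.

\begin{itemize}
\item[(BY)] For every $\varepsilon>0$, the spectrum of $\bS_{2,t}$ lies within distance $\varepsilon$ of $I_t$ with probability tending to one (\cite{BaiYin}; see also \cite[Chapter 5]{BSbook}).
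\item[(MP)] The empirical spectral distribution of the upper left $\nt\times\nt$ block of $\bW$ converges weakly, in probability, to a law $\underline F_t$ on $\{0\}\cup I_t$. For $z\in(0,\infty)\setminus I_t$,
\[
t\int\frac{d\underline F_t(u)}{z-u}=\frac{z+t-y-\sqrt{(z-t-y)^2-4ty}}{2z},
\]
where the root has the sign of $z-t-y$ (\cite{MP}; see also \cite[Chapter 3]{BSbook}).
\end{itemize}

Let $a>0$ satisfy $t(a-1)^2>y$. The identities
\[
\phi_t(a)-(\sqrt t\pm\sqrt y)^2=\frac{(\sqrt t(a-1)\mp\sqrt y)^2}{a-1}
\]
show that $\phi_t(a)$ lies to the right of $I_t$ if $a>1$. If $a<1$, then $y<t(1-a)$, and $\phi_t(a)$ lies strictly between $0$ and $I_t$. At $z=\phi_t(a)$ the root in (MP) equals $t(a-1)-y/(a-1)$, so
\begin{equation}\label{eq_MP_value}
t\int\frac{d\underline F_t(u)}{\phi_t(a)-u}=\frac1a .
\end{equation}

By compactness, there is $\delta>0$ such that $\phi_t(\alpha_k)$ has distance at least $3\delta$ from $\{0\}\cup I_t$ for all $t\in[t_0,1]$ and $k\in\cK$. Define
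\[
\Omega_n=\{\text{for all }t\in[t_0,1],\text{ the spectrum of }\bS_{2,t}\text{ lies within distance }\delta\text{ of }I_t\}.
\]
Partition $[t_0,1]$ into finitely many intervals on which the endpoints of $I_t$ vary by at most $\delta/2$, and apply (BY) with $\varepsilon=\delta/2$ at the partition points. The eigenvalues of $\bS_{2,t}$ are nondecreasing in $t$, so $\PR(\Omega_n)\to1$. On $\Omega_n$ we have $\|\bW\|\lesssim1$.

The function $f(u)=u/(u^2\vee\delta^2)$ is bounded and Lipschitz, vanishes at $0$, and equals $1/u$ for $|u|\ge\delta$. For fixed $k\in\cK$ and $x\in\R$, set
\begin{equation}\label{eq_def_G}
a=\alpha_k+\frac{x}{\sqrt n},\qquad z_t=\phi_{n,\nt/n}(a),\qquad
\bH_t=\bP_t(z_t\bI-\bW)\bP_t,\qquad \bG_t=f(\bH_t).
\end{equation}
We always have $\|\bG_t\|\le1/\delta$ and $\bG_t=\bP_t\bG_t\bP_t$. Since $z_t\to\phi_t(\alpha_k)$ uniformly in $t$, on $\Omega_n$ the matrix $\bG_t$ is the inverse of the upper left $\nt\times\nt$ block of $\bH_t$, padded with zeros.

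Let $\bA_t$ be the matrix with the off-diagonal entries of $a\bG_t$ and the diagonal entries of $\bP_t/t$. Define
\begin{equation}\label{eq_def_Z}
\bZ^{k,x}_{n,t}=\bL(\bA_t),\qquad\text{where}\quad
\bL(\bA)=\frac1{\sqrt n}\Big(\sum_{i,j=1}^nA_{ij}\,\xi_i\xi_j^\top-\bSigma\tr\bA\Big).
\end{equation}

\subsection{Proof of Theorem \ref{thm_main}}\label{sec_reduction}

The following result is proved in Section \ref{sec_Z}. Note that its limit does not depend on $x$.

\begin{theorem}\label{thm_Z}
Jointly over $k\in\cK$ and over $x$ in any finite subset of $\R$,
\[
(\bZ^{k,x}_{n,t})_{t\in[t_0,1]}\rightsquigarrow(\bZ_{k,t})_{t\in[t_0,1]}\qquad\text{in }(\ell^\infty([t_0,1]))^{M^2},
\]
where $(\bZ_{k,t})$ is a centered Gaussian process with continuous paths and kernel \eqref{eq_kernel}.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Fix $k\in\cK$ and $j\in J_k$, and put
\[
X_t=\sqrt n\big(\lambda_{n,j,t}-\phi_{n,t}(\alpha_k)\big),\qquad V_t=\frac{X_t}{t-c_{k,k}},\qquad
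\Lambda_t=\lambda_{j-N_k}\big(\bU_k^\top\bZ^{k,0}_{n,t}\bU_k\big).
\]
Ordered eigenvalues are Lipschitz functions of a symmetric matrix. By Theorem \ref{thm_Z} and the continuous mapping theorem, the joint convergence follows once we show, for each $k$ and $j$, that
\begin{equation}\label{eq_goal}
\sup_{t\in[t_0,1]}|X_t-(t-c_{k,k})\Lambda_t|=\op(1).
\end{equation}
Let $\cT_n$ consist of the endpoints of $\lceil n^{2/3}\rceil$ equal subintervals of $[t_0,1]$.

\paragraph*{Counting eigenvalues}
Fix $x\in\R$ and work on $\Omega_n$. Let $\bH$ be the upper left $\nt\times\nt$ block of $\bH_t$, and let $\bXi_t$ consist of the first $\nt$ rows of $\bXi$. Block elimination shows that
\[
\begin{pmatrix}\bH&\bXi_t\\ \bXi_t^\top&\bI\end{pmatrix}
\quad\text{is congruent to both}\quad
\begin{pmatrix}\bH-\bXi_t\bXi_t^\top&0\\0&\bI\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}\bH&0\\0&\bI-\bXi^\top\bG_t\bXi\end{pmatrix}.
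\]
Congruent matrices have the same number of negative eigenvalues. As $z_t>0$, this means that
\[
\#\{i:\lambda_i(\bS_{n,t})>z_t\}=\#\{i:\lambda_i(\bS_{2,t})>z_t\}+\#\{i:\lambda_i(\bXi^\top\bG_t\bXi)>1\}.
\]
The first term on the right is $0$ if $\alpha_k>1$ and $p$ if $\alpha_k<1$. In both cases,
\begin{equation}\label{eq_count}
\lambda_{n,j,t}>z_t\quad\Longleftrightarrow\quad\lambda_j(a\,\bXi^\top\bG_t\bXi)>a .
\end{equation}

\paragraph*{Expanding both sides}
Since $\tr\bA_t=n+O(1)$, definition \eqref{eq_def_Z} gives
\[
a\,\bXi^\top\bG_t\bXi=\bSigma+\frac{\bZ_{n,t}^{k,x}}{\sqrt n}+\frac an\sum_{i=1}^{\nt}\Big((\bG_t)_{ii}-\frac1{ta}\Big)\xi_i\xi_i^\top+O(n^{-1}).
\]
By Lemma \ref{lem_diag}, applied to each entry of $\xi_i\xi_i^\top$, the third term is $\op(n^{-1/2})$ uniformly on $\cT_n$. By Theorem \ref{thm_Z}, $\bZ^{k,x}_{n,t}=\bZ^{k,0}_{n,t}+\op(1)=O_\PR(1)$ uniformly in $t$. We now apply the perturbation formula
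\[
\lambda_j(\bSigma+\bE)=\alpha_k+\lambda_{j-N_k}(\bU_k^\top\bE\bU_k)+O(\|\bE\|^2)\qquad(\bE=\bE^\top\to0).
\]
To verify it, put $\bPi_l=\bU_l\bU_l^\top$ and $\bD=\sum_{l\ne m}\bPi_l\bE\bPi_m/(\alpha_l-\alpha_m)$. Then $e^{\bD}$ is orthogonal and $e^{\bD}(\bSigma+\bE)e^{-\bD}=\bSigma+\sum_l\bPi_l\bE\bPi_l+O(\|\bE\|^2)$, so the formula follows from Weyl's inequality. We obtain, uniformly on $\cT_n$,
\[
\sqrt n\big(\lambda_j(a\,\bXi^\top\bG_t\bXi)-\alpha_k\big)=\Lambda_t+\op(1).
\]
On the other side of \eqref{eq_count}, $\sqrt n(z_t-\phi_{n,t}(\alpha_k))\to(t-c_{k,k})x$ uniformly in $t$. Hence, on $\Omega_n$,
\begin{equation}\label{eq_levels}
V_t>x+o(1)\quad\Longleftrightarrow\quad\Lambda_t>x+\op(1),
\end{equation}
where, for each fixed $x$, both errors are uniform in $t\in\cT_n$.

Given $\varepsilon,C>0$, use \eqref{eq_levels} for the finitely many $x\in\varepsilon\mathbb Z$ with $|x|\le C+2\varepsilon$. With probability tending to one, $\Omega_n$ occurs and all these errors are less than $\varepsilon$ in modulus. If in addition $|\Lambda_t|\le C$, choose one such $x$ in $[\Lambda_t-2\varepsilon,\Lambda_t-\varepsilon]$ and another in $[\Lambda_t+\varepsilon,\Lambda_t+2\varepsilon]$. The first gives $V_t>\Lambda_t-3\varepsilon$, and the second gives $V_t\le\Lambda_t+3\varepsilon$. Since $\sup_t|\Lambda_t|=O_\PR(1)$, it follows that
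\begin{equation}\label{eq_grid}
\max_{t\in\cT_n}|V_t-\Lambda_t|=\op(1).
\end{equation}

\paragraph*{Conclusion}
Let $t_-\le t\le t_+$, where $t_-$ and $t_+$ are neighbors in $\cT_n$. The eigenvalue $\lambda_{n,j,t}$ is nondecreasing in $t$, and $\phi_{n,t}(\alpha_k)$ has slope $\alpha_k$ in $t$. Therefore
\[
X_{t_-}-\alpha_kn^{-1/6}\le X_t\le X_{t_+}+\alpha_kn^{-1/6}.
\]
The process $(t-c_{k,k})\Lambda_t$ has a weak limit with continuous paths, so its largest oscillation between neighbors in $\cT_n$ is $\op(1)$. Thus \eqref{eq_grid} implies \eqref{eq_goal}. The last assertion of the theorem holds because $\phi_{n,t}(\alpha_k)-\phi_t(\alpha_k)=(y_n-y)\alpha_k/(\alpha_k-1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_Z}}\label{sec_Z}

We show that the finite-dimensional distributions converge and that each process is asymptotically uniformly equicontinuous in probability. Together these give weak convergence to a limit with continuous paths \cite[Theorems 1.5.4 and 1.5.7, Addendum 1.5.8]{vdVW}.

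\subsubsection{Finite-dimensional distributions}

Apply Lemma \ref{lem_diag} at a single time $t$ with standard normal weights. Given the noise, the sum in that lemma is centered normal with variance $\|a\bG_t-\bA_t\|_F^2/a^2$. The sum is $\op(\sqrt n)$, so
\[
\|a\bG_t-\bA_t\|_F=\op(\sqrt n).
\]
Let $s\le t$, and let primes mark the objects built from a second pair $(k',x')$. All these matrices have bounded operator norm. The definition of $\bA_t$, the last display and Lemma \ref{lem_two} give
\[
\frac1n\sum_{i=1}^n(\bA'_s)_{ii}(\bA_t)_{ii}=\frac{\ns}{nst}\to\frac1t,\qquad
\frac1n\tr\bA'_s\bA_t=\frac{a'a}{n}\tr\bG'_s\bG_t+\op(1)=\frac1{t-c_{k,k'}}+\op(1).
\]
Consider finitely many triples $(k,x,t)$. Every subsequence has a further subsequence along which the corresponding limits hold almost surely. Along it, Lemma \ref{lem_clt} applies conditionally on the noise and gives the Gaussian limit with kernel \eqref{eq_kernel}. Dominated convergence of the conditional characteristic functions removes the conditioning.

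\subsubsection{Asymptotic tightness}

Separating the diagonal, we have
\[
\bZ^{k,x}_{n,t}=\frac1{t\sqrt n}\sum_{i=1}^{\nt}(\xi_i\xi_i^\top-\bSigma)+\bO_t,\qquad
\bO_t=\frac a{\sqrt n}\sum_{i\ne j}(\bG_t)_{ij}\,\xi_i\xi_j^\top .
\]
The first term is asymptotically equicontinuous by Donsker's theorem. For the second, condition on the noise and use Lemmas \ref{lem_moments} and \ref{lem_incr}:
\[
\E\big[1_{\Omega_n}\|\bO_t-\bO_s\|_F^4\big]\lesssim\frac1{n^2}\,\E\big[1_{\Omega_n}\|\bG_t-\bG_s\|_F^4\big]\lesssim\Big(\frac{\nt-\ns}{n}\Big)^2 .
\]
The process $1_{\Omega_n}\bO_t$ depends on $t$ only through $\nt$. Kolmogorov's moment criterion, applied to its linear interpolation, shows that it is asymptotically equicontinuous. Since $\PR(\Omega_n)\to1$, so is $\bO_t$. This proves Theorem \ref{thm_Z}. \qed

\section{Auxiliary Results}\label{sec_aux}

The following lemmas concern the matrices \eqref{eq_def_G} for fixed $k\in\cK$ and $x\in\R$. Their proofs use only Section \ref{sec_outline} and Lemma \ref{lem_moments}. A superscript $\mu$ means that the term $\br_\mu\br_\mu^\top$ is removed from $\bW$, with $z_t$ unchanged. A superscript $\mu\nu$, where $\mu\neq\nu$, means that two terms are removed.

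The first lemma bounds the effect of adding observations or removing a variable.

\begin{lemma}\label{lem_incr}
Let $s\le t$ and $d=\nt-\ns$. On $\Omega_n$ we have $\|\bG_t-\bG_s\|_F^2\lesssim d$. Moreover,
\[
\E\|\bG_t^\mu-\bG_s^\mu\|_F^2\lesssim d,\qquad \E\|\bG_t^\mu-\bG_t^{\mu\nu}\|_F^2\lesssim1 .
\]
\end{lemma}

The second lemma allows us to replace the diagonal of $\bG_t$ by a constant.

\begin{lemma}\label{lem_diag}
Let $\cT_n\subset[t_0,1]$ be deterministic sets with $O(n^{2/3})$ points. Let $w_1,w_2,\dots$ be i.i.d., square integrable, and independent of the noise. Then
\[
\max_{t\in\cT_n}\Big|\sum_{i=1}^{\nt}\Big((\bG_t)_{ii}-\frac1{ta}\Big)w_i\Big|=\op(\sqrt n).
\]
\end{lemma}

The third lemma determines the covariance between two times and two spikes.

\begin{lemma}\label{lem_two}
Fix $s\le t$, and let $\bG'_s$ be built from $k'\in\cK$ and $x'\in\R$. Then
\[
\frac1n\tr\bG'_s\bG_t=\frac1{\alpha_k\alpha_{k'}(t-c_{k,k'})}+\op(1).
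\]
\end{lemma}

\appendix

\section{A CLT for quadratic forms}\label{sec_clt}

Both results of this section are known in substance; see \cite{BaiYao,WSY} and the appendix of \cite{CDF}. We include proofs to keep the paper self-contained.

\begin{lemma}\label{lem_moments}
Let $(u_i,v_i)$ be i.i.d.\ centered pairs of real random variables with finite fourth moments. For every deterministic real $n\times n$ matrix $\bB$,
\[
\E\Big(\sum_{i\ne j}B_{ij}u_iv_j\Big)^4\lesssim\|\bB\|_F^4,\qquad
\Var\Big(\sum_{i,j}B_{ij}u_iv_j\Big)\lesssim\|\bB\|_F^2 .
\]
\end{lemma}

\begin{proof}
For martingale differences $Y_i$, the inequalities of Burkholder and Minkowski give
\begin{equation}\label{eq_burk}
\Big\|\sum_iY_i\Big\|_{L^4}^2\lesssim\sum_i\|Y_i\|_{L^4}^2 .
\end{equation}
Apply this to $Y_i=u_i\sum_{j<i}B_{ij}v_j$, whose two factors are independent, and then to the inner sums. The terms with $j>i$ are treated symmetrically. This proves the first bound. The second follows because the diagonal terms are independent.
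\end{proof}

\begin{lemma}\label{lem_clt}
Let $\bA^{(1)},\dots,\bA^{(Q)}$ be sequences of deterministic symmetric $n\times n$ matrices with bounded operator norms, and suppose that
\[
\frac1n\sum_{i=1}^nA^{(q)}_{ii}A^{(q')}_{ii}\to\omega_{qq'},\qquad \frac1n\tr\bA^{(q)}\bA^{(q')}\to\theta_{qq'} .
\]
Then the matrices $\bL(\bA^{(q)})$ defined by \eqref{eq_def_Z} converge jointly in distribution to centered Gaussian matrices. The $(i,j)$ entry of the $q$th limit and the $(m,l)$ entry of the $q'$th have covariance $\omega_{qq'}\Delta_{ijml}+\theta_{qq'}\Gamma_{ijml}$.
\end{lemma}

\begin{proof}
Expanding the products shows that the covariance formula is exact for each $n$ if $\omega_{qq'}$ and $\theta_{qq'}$ are replaced by the quantities converging to them. By the Cram\'er--Wold device, it remains to prove asymptotic normality of $Y=\sum_q\tr(\bC_q\bL(\bA^{(q)}))$ for fixed symmetric $\bC_q$.

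The matrix $\bF=\sum_q\bA^{(q)}\otimes\bC_q$ has bounded norm and symmetric $M\times M$ blocks $\bF_{ij}=\bF_{ji}$. We can write $Y$ as a sum of martingale differences,
\[
Y=\frac1{\sqrt n}\sum_{i=1}^n(d_i+2\xi_i^\top v_i),\qquad d_i=\xi_i^\top\bF_{ii}\xi_i-\tr\bF_{ii}\bSigma,\qquad v_i=\sum_{j<i}\bF_{ij}\xi_j .
\]
Here $|d_i|\lesssim1+\|\xi_i\|^2$, and $\E(\xi_i^\top v_i)^4\lesssim1$ by \eqref{eq_burk}. So the variables $(d_i+2\xi_i^\top v_i)^2$ are uniformly integrable, which gives the Lindeberg condition. The sum of the conditional variances is
\[
\sigma_n^2=\frac1n\sum_{i=1}^n\big(\E d_i^2+4\,\E[d_i\xi_i]^\top v_i+4\,v_i^\top\bSigma v_i\big),
\]
and its mean $\Var Y$ converges.

The stacked vector $(v_i)$ is the image of $(\xi_i)$ under the strictly lower block triangular part $\bT$ of $\bF$. Split the indices into two halves. Then $\bT$ is a submatrix of $\bF$ padded with zeros, plus the direct sum of the triangular parts of two principal submatrices. By induction, $\|\bT\|\le\lceil\log_2n\rceil\,\|\bF\|$. Computing the variance of the linear term in $\sigma_n^2$ directly and applying Lemma \ref{lem_moments} to the quadratic term, we get
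\[
\Var\sigma_n^2\lesssim\frac{\|\bT\|^2+\|\bT\|^4}{n}\to0 .
\]
Thus $\sigma_n^2$ converges in probability to $\lim\Var Y$. Together with the Lindeberg condition, this is the hypothesis of the martingale central limit theorem \cite[Theorem 35.12]{Billingsley}. (If the limiting variance is zero, there is nothing to prove.)
\end{proof}

\section{Proofs of Auxiliary Results}\label{sec_aux_proofs}

\begin{proof}[Proof of Lemma \ref{lem_incr}]
Let $\bA$ and $\bB$ be symmetric, with eigenvalues $a_i,b_j$ and orthonormal eigenvectors $u_i,v_j$. Since $f$ is Lipschitz, we have the classical estimate (see \cite{Kittaneh})
\[
\|f(\bA)-f(\bB)\|_F^2=\sum_{i,j}\big(f(a_i)-f(b_j)\big)^2(u_i^\top v_j)^2\lesssim\sum_{i,j}(a_i-b_j)^2(u_i^\top v_j)^2=\|\bA-\bB\|_F^2 .
\]
It therefore suffices to prove the bounds with $\bH$ in place of $\bG$. The difference $\bH_t-\bH_s$ consists of $(ad/n)\bP_s$ and the entries of $z_t\bI-\bW$ at the positions $(i,j)$ with $\ns<i\vee j\le\nt$. Hence
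\[
\|\bH_t-\bH_s\|_F^2\lesssim\sum_{i=\ns+1}^{\nt}\Big(1+\sum_{j=1}^nW_{ij}^2\Big).
\]
The inner sum is at most $\|\bW\|^2$, which gives the first bound. The same inequality holds for $\bW^\mu$, and $\E(W^\mu_{ii})^2\lesssim1$, while $\E(W^\mu_{ij})^2\le p/n^2$ for $i\ne j$. This gives the second bound. Finally, $\E\|\bH_t^\mu-\bH_t^{\mu\nu}\|_F^2\le\E\|\br_\nu\|^4\lesssim1$.
\end{proof}

We now derive the identities behind the other two lemmas. We omit the index $t$ where possible and write
\[
g(\bB)=\frac1n\tr\bB\bG,\qquad e_\mu(\bB)=\br_\mu^\top\bB\bG^\mu\br_\mu-g(\bB),\qquad \beta_\mu=1+\br_\mu^\top\bG\br_\mu,
\]
with the abbreviations $g=g(\bI)$ and $e_\mu=e_\mu(\bI)$.

Removing a variable replaces $\bS_{2,t}$ by a principal submatrix, whose eigenvalues lie between the extreme eigenvalues of $\bS_{2,t}$. So on $\Omega_n$ we have $\bG^\mu\bH^\mu=\bP$ as well as $\bG\bH=\bH\bG=\bP$, on whichever side of the bulk $z$ lies. Using $\bH^\mu-\bH=\bP\br_\mu\br_\mu^\top\bP$ and $\|\br_\mu\|^2\le\|\bW\|$, we obtain on $\Omega_n$
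\begin{equation}\label{eq_rank}
\bG-\bG^\mu=\bG^\mu\br_\mu\br_\mu^\top\bG,\qquad \bG\br_\mu=\beta_\mu\bG^\mu\br_\mu,\qquad|\beta_\mu|\lesssim1 .
\end{equation}
In particular, $\bG-\bG^\mu$ has rank at most one and bounded norm, so
\begin{equation}\label{eq_trace_rank}
|\tr\bB(\bG-\bG^\mu)|\lesssim\|\bB\| .
\end{equation}
The second identity in \eqref{eq_rank} gives $\beta_\mu-1=\beta_\mu(g+e_\mu)$, that is,
\begin{equation}\label{eq_beta}
(1-g)\beta_\mu=1+\beta_\mu e_\mu .
\end{equation}
Next, multiply $z\bG=\bP+\bG\bW\bP$ by any matrix $\bB$ that commutes with $\bP$, and take traces. On $\Omega_n$ this gives the main identity
\begin{equation}\label{eq_master}
z\,g(\bB)=\frac1n\tr\bB\bP+\frac1n\sum_{\mu=1}^p\beta_\mu\,\br_\mu^\top\bB\bG^\mu\br_\mu .
\end{equation}

We also need the first-order limit
\begin{equation}\label{eq_g}
\sup_{t\in[t_0,1]}|g_t-1/\alpha_k|=\op(1).
\end{equation}
For fixed $t$, the convergence follows from (MP) and \eqref{eq_MP_value}, because $f$ is bounded and Lipschitz. It is uniform because, by Lemma \ref{lem_incr}, $|g_t-g_s|^2\le\|\bG_t-\bG_s\|_F^2/n\lesssim|t-s|+1/n$ on $\Omega_n$. In particular, $1/g$ and $1/(1-g)$ are $O_\PR(1)$ uniformly in $t$.

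\begin{proof}[Proof of Lemma \ref{lem_diag}]
Let $\bB=\diag(w_1,\dots,w_n)$, and note that $\bB=\bI$ is a special case. Since $\E w_1^2<\infty$, we have $\|\bB\|=\op(\sqrt n)$ and $|g(\bB)|\lesssim n^{-1}\sum_i|w_i|=O_\PR(1)$. All stochastic error terms in this proof are uniform on $\cT_n$.

\paragraph*{Analysis of the errors}
We claim that
\begin{equation}\label{eq_errors}
\frac1n\sum_{\mu=1}^pe_\mu(\bB)=\op(n^{-1/2}),\qquad \frac1n\sum_{\mu=1}^pe_\mu(\bB)^2=\op(n^{-1/2}).
\end{equation}
Put $q_\mu(\bX)=\br_\mu^\top\bB\bX\br_\mu-n^{-1}\tr\bB\bX$ and $\varepsilon_{\mu,t}=q_\mu(\bG_t^\mu)$. By \eqref{eq_trace_rank}, $|e_\mu(\bB)-\varepsilon_\mu|\lesssim\|\bB\|/n$ on $\Omega_n$, so it suffices to prove \eqref{eq_errors} for $\varepsilon_\mu$.

Let $\bX$ be a bounded function of $(\br_\nu)_{\nu\ne\mu}$. Then $q_\mu(\bX)$ has mean zero when integrated over $\br_\mu$ alone, and Lemma \ref{lem_moments} gives
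\begin{equation}\label{eq_q}
\E\,q_\mu(\bX)^2\lesssim n^{-2}\,\E\|\bB\bX\|_F^2=n^{-2}\,\E w_1^2\;\E\|\bX\|_F^2 .
\end{equation}
In particular, $\E\varepsilon_\mu^2\lesssim1/n$. For $\mu\ne\nu$, the variable $q_\mu(\bG^{\mu\nu})$ does not involve $\br_\nu$, so it is orthogonal to $\varepsilon_\nu$ and to $q_\nu(\bG^{\mu\nu})$. The same holds with $\mu$ and $\nu$ exchanged. By the Cauchy--Schwarz inequality, \eqref{eq_q} and Lemma \ref{lem_incr},
\begin{equation}\label{eq_decouple}
|\E\,\varepsilon_\mu\varepsilon_\nu|=\big|\E\big[q_\mu(\bG^\mu-\bG^{\mu\nu})\,q_\nu(\bG^\nu-\bG^{\mu\nu})\big]\big|\lesssim n^{-2}.
\end{equation}
Thus $\E(n^{-1}\sum_\mu\varepsilon_{\mu,t})^2\lesssim n^{-2}$ for each $t$. Summing over $\cT_n$, we find that the first average is $O_\PR(n^{-2/3})$ uniformly on $\cT_n$.

For the second average, list the points of $\cT_n$ as $t_1<\dots<t_\ell$ and put $d_i=\lfloor nt_{i+1}\rfloor-\lfloor nt_i\rfloor$, so that $\sum_id_i\le n$. By \eqref{eq_q} and Lemma \ref{lem_incr}, $\E(\varepsilon_{\mu,t_{i+1}}-\varepsilon_{\mu,t_i})^2\lesssim d_i/n^2$. Using the Cauchy--Schwarz inequality twice,
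\[
\E\max_{t\in\cT_n}\varepsilon_{\mu,t}^2\le\E\,\varepsilon_{\mu,t_1}^2+\sum_{i<\ell}\E\big|\varepsilon_{\mu,t_{i+1}}^2-\varepsilon_{\mu,t_i}^2\big|
\lesssim\frac1n+\sum_{i<\ell}\frac{\sqrt{d_i}}{n^{3/2}}\lesssim\frac{\sqrt\ell}{n}\lesssim n^{-2/3}.
\]
So the second average is also $O_\PR(n^{-2/3})$, and \eqref{eq_errors} is proved.

\paragraph*{Conclusion}
Multiply \eqref{eq_beta} by $e_\mu(\bB)$ and sum over $\mu$. The $\beta_\mu$ are bounded on $\Omega_n$, so \eqref{eq_errors} for $\bB$ and for $\bI$ gives
\[
\frac1n\sum_\mu\beta_\mu e_\mu(\bB)=\frac1{1-g}\Big(\frac1n\sum_\mu e_\mu(\bB)+\frac1n\sum_\mu\beta_\mu e_\mu e_\mu(\bB)\Big)=\op(n^{-1/2}).
\]
The case $\bB=\bI$, together with \eqref{eq_beta}, shows that $n^{-1}\sum_\mu\beta_\mu=y_n/(1-g)+\op(n^{-1/2})$. Hence \eqref{eq_master} becomes
\begin{equation}\label{eq_solved}
\Big(z-\frac{y_n}{1-g}\Big)g(\bB)=\frac1n\tr\bB\bP+\op(n^{-1/2}).
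\end{equation}
Take $\bB=\bI$ and divide by $g$. Since $z=\phi_{n,t}(a)+O(1/n)$, we get
\[
\phi_{n,t}(a)=\frac tg+\frac{y_n}{1-g}+\op(n^{-1/2})=\phi_{n,t}(1/g)+\op(n^{-1/2}).
\]
By \eqref{eq_g}, both $a$ and $1/g$ tend to $\alpha_k$. Near $\alpha_k$, the derivative $\phi'_{n,t}$ is bounded away from zero uniformly in $t$, because $t_0>c_{k,k}$. Therefore $1/g=a+\op(n^{-1/2})$, and the bracket in \eqref{eq_solved} equals $ta+\op(n^{-1/2})$. For general $\bB$, \eqref{eq_solved} now reads
\[
\frac{ta}{n}\sum_{i=1}^{\nt}(\bG_t)_{ii}\,w_i=\frac1n\sum_{i=1}^{\nt}w_i+\op(n^{-1/2}),
\]
which is the assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_two}]
Write $\bG=\bG_t$ and $\bG'=\bG_s'$, and let primes mark all quantities attached to $\bG'$. Since $s\le t$, we have $\bG'\bP_t=\bP_t\bG'=\bG'$. So we may take $\bB=\bG'$ in \eqref{eq_master}. Applying \eqref{eq_rank} to $\bG'$, we get on $\Omega_n$
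\[
z_t\,g(\bG')=g'+\frac1n\sum_{\mu=1}^p\beta_\mu\beta'_\mu\,\br_\mu^\top(\bG')^\mu\bG^\mu\br_\mu .
\]
By Lemma \ref{lem_moments} and \eqref{eq_trace_rank}, each of the variables
\[
\br_\mu^\top(\bG')^\mu\bG^\mu\br_\mu-g(\bG'),\qquad e_\mu,\qquad e'_\mu,
\]
multiplied by $1_{\Omega_n}$, has second moment $O(1/n)$. Also, $\beta_\mu$, $\beta'_\mu$ and $g(\bG')$ are bounded on $\Omega_n$. With a total error of $\op(1)$, we may therefore replace the quadratic form by $g(\bG')$, and then, by \eqref{eq_beta}, replace $\beta_\mu$ by $1/(1-g)$ and $\beta'_\mu$ by $1/(1-g')$. In view of \eqref{eq_g},
\[
\Big(\phi_t(\alpha_k)-\frac{y\,\alpha_k\alpha_{k'}}{(\alpha_k-1)(\alpha_{k'}-1)}\Big)\,g(\bG')=\frac1{\alpha_{k'}}+\op(1).
\]
The bracket equals $\alpha_k(t-c_{k,k'})>0$, and the lemma follows.
\end{proof}

\end{document}
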